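# Optimal Mistake Bounds for Efficient Learning of Disjunctions and Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning of a disjunction of at most $k$ out of $n$ variables. The halving algorithm makes about $k\log_2(n/k)$ mistakes, which is optimal, but it goes over all the disjunctions. Winnow runs in linear time and makes about $ek\ln(n/k)$ mistakes, which is $1.88$ times as many. This gap has stood since 1988.

We show that no efficient learner can narrow the gap, assuming a planted form of Feige's random AND hypothesis. The optimal leading constant for deterministic polynomial time learners is exactly $e$, whatever hypotheses they use. For randomized learners it is exactly $\log_2e$, twice the information-theoretic constant.

We also find the exact constants for "at least $t$ of $k$" functions for every fixed $t$. They grow like $8t$ and $4t$, while the information-theoretic constants do not depend on $t$. Under an exponential version of the hypothesis, the constants can be improved if and only if the learner is allowed time $(n/k)^{\Omega(k)}$.

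## 1 Introduction

Attribute-efficient learning began with Littlestone's paper of 1988 [L88]. In the situation he considered, objects are described by a very long list of Boolean variables, and only a few of these determine the label. A learner sees the objects one at a time, guesses each label and is then corrected. His algorithm, Winnow, keeps a weight for every variable and updates the weights multiplicatively. Its number of mistakes grows only logarithmically with the number of irrelevant variables.

Winnow has since been used in calendar scheduling [B97], text categorization [DKR97] and spelling correction [GR99]. For variants and comparisons with other algorithms see [AW98, HPW02, KWA97].

The formal setting is as follows. Fix an integer $t\ge1$. The *target* is an unknown set $S\subseteq[n]$ with $|S|\le k$. The *label* of $x\in\{0,1\}^n$ is $1$ if $\sum_{i\in S}x_i\ge t$ and $0$ otherwise. For $t=1$ this is a disjunction. The learner knows $n$, $k$ and $t$. In each round it receives an example, predicts its label and then receives the label. Its *mistake bound* is the maximum, over all targets and sequences of examples, of the number of wrong predictions. For a randomized learner the sequence is fixed in advance and we take the expected number. The learner may form its predictions in any way.

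Without a time limit the problem is well understood. When $k$ and $n/k$ tend to infinity, the optimal mistake bound is $(1+o(1))k\log_2(n/k)$ for deterministic learners and half of that for randomized learners [L88, CFH97]. The algorithms that achieve this vote over all possible targets. In linear time, Littlestone's analysis gives $ek\ln(n/k)+O(k)$ mistakes for disjunctions and $O(tk\log n)$ for general $t$. It is natural to ask whether the constant $e$ and the factor $t$ are weaknesses of Winnow or the price of efficiency. To our knowledge, no lower bound beyond the information-theoretic one was known for general efficient learners, even conditionally.

In this paper we determine this price. Let $D(a\|s)=a\ln(a/s)-a+s$, with $0\ln0=0$ and $0^0=1$, and define

$$\nu_t=\frac{t^t}{e(t-1)^{t-1}},\qquad \alpha_t=\frac1{D(t\|\nu_t)},\qquad \beta_t=\frac1{D(t-1\|t-\frac12)+D(t\|t-\frac12)}.$$

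We show that the best coefficient of $k\ln(n/k)$ for an efficient learner is $\alpha_t$ in the deterministic case and $\beta_t$ in the randomized case. The values are as follows.

| $t$ | Deterministic, no time limit | Deterministic, efficient | Randomized, no time limit | Randomized, efficient |
|---|---|---|---|---|
| 1 | 1.44 | $e=2.72$ | 0.72 | $\log_2e=1.44$ |
| 2 | 1.44 | 11.73 | 0.72 | 5.89 |
| 3 | 1.44 | 19.84 | 0.72 | 9.93 |
| 4 | 1.44 | 27.89 | 0.72 | 13.95 |
| $t\to\infty$ | 1.44 | $\sim8t$ | 0.72 | $\sim4t$ |

The same proof shows that a factor of order $t$ is needed for efficient learning from independent random examples.

The lower bounds are conditional. Some assumption is necessary, since if $\mathrm P=\mathrm{NP}$ then halving can be approximated in polynomial time [S83]. There are also known obstacles to basing the hardness of improper learning on $\mathrm P\ne\mathrm{NP}$ [ABX08]. What we prove unconditionally is a reduction. A learner that improves on these constants detects a planted assignment in a random AND formula with a linear number of clauses, a task for which only exponential time algorithms are known.

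Other gaps between efficient and inefficient learning appear in the literature. Servedio [S00] constructed classes from one-way functions for which attribute-efficient learning is hard. Daniely, Linial and Shalev-Shwartz [DLS13, DLS14] developed the method of deriving hardness of improper learning from random constraint satisfaction, which we follow. Conditional gaps for sparse linear regression are given in [BDT24, KKMR24], and Wu [W26] separates oracle-efficient learners from halving. The closest result on disjunctions is by Coja-Oghlan et al. [CGH22]. They prove a constant factor gap for low-degree polynomial tests in Bernoulli group testing, where the examples come from one product distribution. None of these works determines an optimal mistake bound for our classes.

The rest of the paper proceeds as follows. Section 2 analyzes multiplicative updates. Section 3 shows how more time buys fewer mistakes. Section 4 states the hypothesis and Section 5 proves the lower bounds. Section 6 lists open problems.

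## 2 Multiplicative Updates

In this section we show that $\alpha_t$ and $\beta_t$ are achieved with $O(n)$ arithmetic operations per round. The algorithm is Winnow with the best step in each round. The potential is the usual unnormalized relative entropy, up to an additive constant (see [AW98]). We include the analysis because we need its exact constants.

The learner keeps weights $\omega_i$, initially $k/n$. For an example $x$ with label $y$, put $s=\sum_i\omega_ix_i$ and $t_y=t-1+y$. If $y=1$ and $s<t$, or $y=0$ and $s>t-1$, the learner multiplies every $\omega_i$ with $x_i=1$ by $t_y/s$. The *gain* of the round is $G_y(s)=D(t_y\|s)$ in these two cases and $G_y(s)=0$ otherwise.

For $U\subseteq[n]$ define
$$\Phi(U)=\sum_{i=1}^n\omega_i+\sum_{i\in U}\ln\frac1{\omega_i}.$$
At all times
$$\sum_{U\subseteq[n]}e^{-\Phi(U)}=\prod_{i=1}^n(1+\omega_i)e^{-\omega_i}\le1,\tag{1}$$
so $\Phi\ge0$. Initially the target satisfies $\Phi(S)\le H:=k\ln(en/k)$.

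An update changes the total weight by $t_y-s$. If $y=1$ it raises at least $t$ weights of $S$. If $y=0$ it lowers at most $t-1$ of them. In particular, the weights of $S$ stay positive. In both cases $\Phi(S)$ changes by at most $t_y-s-t_y\ln(t_y/s)=-G_y(s)$. Hence

**Lemma 1.** *If the gains so far add up to $G$, then $0\le\Phi(S)\le H-G$.*

The function $G_0$ is nondecreasing and $G_1$ is nonincreasing. Since $D(t\|s)-D(t-1\|s)=\ln(\nu_t/s)$, they meet at $\nu_t\in(t-1,t)$, where both equal $1/\alpha_t$. The deterministic learner predicts $1$ if and only if $s\ge\nu_t$. Each of its mistakes then has gain at least $1/\alpha_t$.

The sum $G_0+G_1$ attains its minimum in $[t-1,t]$, where its derivative is $2-(2t-1)/s$. So the minimum is at $t-\frac12$ and equals $1/\beta_t$. The randomized learner predicts $1$ with probability $\min(1,\beta_tG_0(s))$. For either label $y$, it errs with probability at most $\beta_tG_y(s)$. By Lemma 1 we get

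**Theorem 1.** *There is a deterministic learner with mistake bound $\alpha_tH$ and a randomized learner with mistake bound $\beta_tH$. Both use $O(n)$ arithmetic operations per round.*

Finite precision costs only a factor $1+O(\varepsilon)$. Replace the probability $P$ of predicting $1$ by $(P-\varepsilon)/(1-2\varepsilon)$, clipped to $[0,1]$, and update only in rounds where a mistake had positive probability. Every update then gains at least a constant, so there are $O(H)$ updates. Each multiplier can be rounded towards $1$ with a small constant relative error.

For later use, $\ln z\le z-1$ gives $D(a\|s)\le(a-s)^2/s$. Taking $s=t-\frac12$ we obtain
$$\alpha_t\ge4t-2,\qquad\beta_t\ge2t-1.\tag{2}$$

## 3 An Algorithm with Exhaustive Search

In this section we show that time $e^{\gamma H}$ improves both constants for every $\gamma>0$. We run the cheap algorithm only until the surviving targets can be searched exhaustively. Bshouty et al. [BDKS17] used this technique in group testing.

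**Theorem 2.** *For every $0\le\gamma\le1$ there are learners that use $e^{\gamma H}\mathrm{poly}(n)$ operations per round and have mistake bounds*
$$\big((1-\gamma)\alpha_t+\gamma\log_2e\big)H+1\quad\text{(deterministic)},$$
$$\big((1-\gamma)\beta_t+\tfrac\gamma2\log_2e\big)H+1\quad\text{(randomized)}.$$

*Proof.* Run the learner of Section 2 until the total gain first reaches $(1-\gamma)H$. Counting the last round separately, this costs at most $(1-\gamma)\alpha_tH+1$ mistakes, or $(1-\gamma)\beta_tH+1$ in expectation.

Now list all $U$ with $|U|\le k$ and $\Phi(U)\le\gamma H$. By Lemma 1 the list contains $S$, and by (1) it has at most $e^{\gamma H}$ members. We generate it by backtracking over the variables. The best completion of a partial choice adds the largest remaining weights that exceed $1$, up to size $k$. So we can tell whether a branch contains a member, and the time per member is polynomial.

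Finally, run halving on the list, deleting the inconsistent members after each round. Majority vote makes at most $\log_2e^{\gamma H}$ mistakes. For the randomized version [CFH97], suppose a fraction $f$ of the list votes $1$. Predict $1$ with probability $\min(1,\frac12\log_2\frac1{1-f})$. Since $f(1-f)\le\frac14$, the probability of a mistake is at most half the decrease in $\log_2$ of the list size. $\square$

## 4 The AND Hypothesis

In this section we state our assumption. To separate them from the variables of the learner, we call the variables of a formula *sites*.

A *formula* of width $w$ and density $\Delta$ has $N$ sites and $\Delta N$ clauses. A clause is a tuple $(v_1,\dots,v_w)$ of distinct sites together with a string in $\{0,1\}^w$. It is the AND that requires these sites to take these values. The tuples are always independent and uniform.

In a *random formula* the strings are also independent and uniform. Now let $Q$ be a distribution on $\{0,1\}^w$. In a *$Q$-planted formula* we choose $u\in\{0,1\}^N$ uniformly. The string of each clause is $(u_{v_1},\dots,u_{v_w})$ plus an independent *noise vector* drawn from $Q$, modulo $2$. So $u$ satisfies about a $Q(0^w)$ fraction of the clauses. This is the planted model of Feldman, Perkins and Vempala [FPV15]. The *advantage* of a test is the difference between its acceptance probabilities on the two kinds of formula.

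**AND Hypothesis.** *For every $\delta>0$ there are $w$ and $Q$ with $Q(0^w)\ge2^{-\delta w}$ such that, for every constant $\Delta$, circuits of size polynomial in $N$ have advantage $o(1)$.*

The *strong AND hypothesis* says the same for circuits of size $2^{cN}$, where $c>0$ may depend on $Q$ and $\Delta$.

A concrete candidate is the following. Take $w=2^j-1$. Let $Q$ be uniform on the Hadamard (simplex) code with probability $\frac12$, and uniform on $\{0,1\}^w$ otherwise. Then $Q$ is pairwise uniform and $Q(0^w)\ge1/(2w+2)$, which is far more than we require. The uniform part defeats Gaussian elimination. For pairwise uniform $Q$, statistical algorithms need $N^{3/2-o(1)}$ clauses [FPV15]. At constant density, sum-of-squares needs degree $\Omega(N)$ for the corresponding certification problem [KMOW17].

Feige [F02] conjectured that it is hard to certify that no assignment satisfies a $2^{-O(\sqrt w)}$ fraction of a random AND formula. Barak, Kindler and Steurer [BKS13] made a general conjecture of this kind based on pairwise uniformity. Our hypothesis is a planted form of these conjectures. We do not claim that it follows from the certification form.

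## 5 The Lower Bound

In this section we turn a learner that improves on Theorem 1 into a test for planted formulas. Put $\Lambda=\ln(n/k)$. Call a learner *$\varepsilon$-better* if it is deterministic with mistake bound at most $(1-\varepsilon)\alpha_tk\Lambda$, or randomized with mistake bound at most $(1-\varepsilon)\beta_tk\Lambda$.

Our main result needs no assumption.

**Theorem 3.** *Fix $t\ge1$, $0<\varepsilon<1$ and the kind of learner. There is $\delta>0$ such that for all $w$ and $Q$ with $Q(0^w)\ge2^{-\delta w}$ there are constants $\Delta$ and $C$ with the following property. Let $k\ge C$ and $n\ge Ck$. Every $\varepsilon$-better learner for $(n,k)$ gives a test with advantage at least $1/C$ between random and $Q$-planted formulas of density $\Delta$ on $N$ sites, for some $N$ with $k\Lambda/C\le N\le Ck\Lambda$. The test simulates $O(N)$ rounds of the learner and uses $\mathrm{poly}(n)$ additional time.*

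In particular,

**Theorem 4.** *Fix $t$ and $\varepsilon$. Suppose a learner is $\varepsilon$-better along a sequence of pairs $(n,k)$ with $k\to\infty$ and $n/k\to\infty$.*

1. *Under the AND hypothesis, if $n\le k^{O(1)}$ then the learner does not run in polynomial time.*
2. *Under the strong AND hypothesis, its time per round is at least $(n/k)^{\gamma k}$ for all but finitely many pairs, where $\gamma=\gamma(t,\varepsilon)>0$.*

*Proof.* Apply Theorem 3 with the $w$ and $Q$ given by the hypothesis. Along the sequence $N\to\infty$. In the first case $n=N^{O(1)}$, so a polynomial time learner gives polynomial size circuits with constant advantage. In the second case $\ln n=o(N)$ and $(n/k)^{\gamma k}\le e^{\gamma CN}$. For small enough $\gamma$, a faster learner gives such circuits of size below $2^{cN}$. $\square$

Since $H=(1+o(1))k\Lambda$, the first part matches Theorem 1 and the second matches Theorem 2.

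The idea of Theorem 3 is the following. Every clause owns $L$ attributes, one of which is secret. Only the secret attributes depend on the label. If the formula is random, each of them leaks information so slowly that it stays hidden among the other $L-1$, and the labels cannot be predicted. If the formula is planted, the satisfied clauses agree on their common sites. This lets them coordinate, as in Feige's partition systems for set cover [F98], so that $t$ of their secrets are on in a positive example and $t-1$ in a negative one. These secrets form a target.

### 5.1 A Hidden Column

Fix $0<p\le\frac12$, probabilities $q_0,q_1\le3p$ and an integer $T\ge1$. A *trial* consists of a uniform bit $y$, a vector $x\in\{0,1\}^L$ and an auxiliary random string independent of both. Under $P_0$ the entries of $x$ are independent Bernoulli$(p)$ variables, independent of $y$. For $z\in[L]$, the law $P_z$ is the same except that $x_z$ is Bernoulli$(q_y)$.

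An *experiment* draws a random seed and then runs $h$ stages. Before each stage, an arbitrary rule chooses a set of *accepted* trials as a function of the seed and the earlier records. Then $T$ independent trials are drawn. The *record* of the stage is the first accepted trial with its index, or "none". The *outcome* is the seed together with all the records.

Let $I_y$ be the relative entropy, in nats, of Bernoulli$(q_y)$ with respect to Bernoulli$(p)$, and let $I=\max(I_0,I_1)$. If the rule always accepts every trial, we may take $I=(I_0+I_1)/2$ instead. In the Appendix we prove

**Lemma 2.** *For every $I^*>I$ there are $c>0$ and $h_0$, depending only on $p,q_0,q_1,T$ and $I^*$, such that the following holds. If $h\ge h_0$ and $\ln L\ge I^*h$, then the laws of the outcome under $P_0$ and under $\frac1L\sum_zP_z$ are within total variation distance $e^{-ch}$.*

Without rejections this is the soft covering lemma [W75, H06]. What we need in addition is that rejected trials cost nothing, even when the rule is adaptive.

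### 5.2 The Adversary

After rescaling $\varepsilon$, we may assume that the learner is $14\varepsilon$-better, where $0<\varepsilon\le\frac1{14}$. Put
$$(\mu,\kappa,\nu)=\begin{cases}(1,\ 1/\alpha_t,\ \nu_t)&\text{for a deterministic learner,}\\ (\frac12,\ 1/(2\beta_t),\ t-\frac12)&\text{for a randomized learner.}\end{cases}$$
The mistake bound is then at most $(1-14\varepsilon)\mu k\Lambda/\kappa$. By (2), $\kappa\le\frac12$.

**Constants.** We choose them in the following order.

1. Take $\eta>0$ with $(t+1)\eta\le\varepsilon^2\kappa$ and $2\eta+t\eta\ln(1/\eta)\le\varepsilon\kappa$. Let $T=\lceil\log_2(1/\eta)\rceil$ in the deterministic case and $T=1$ in the randomized case. Let $\zeta=\eta^2/(4tT)$ and $A=\ln(12/\zeta)$.

2. For a power of two $r\ge2t$, let $p=\nu/r$ and $q_y=(t-1+y)/r$. Since $t/e\le\nu\le t$, we have $p\le\frac12$ and $q_y\le3p$. As $r\to\infty$, $rI_y\to D(t-1+y\|\nu)$. So $rI\to\kappa$, where $I$ is the maximum in the deterministic case and the average in the randomized case. Fix $r$ such that $I<I^*:=(\kappa+\eta)/r$, and take $c$ and $h_0$ from Lemma 2.

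3. Take an integer $B\ge\max\{h_0,\ r(A+1)/\eta,\ (A+\ln(r/\eta))/c\}$. Let $b=BT\log_2r$ and $\delta=1/b$.

4. Given $w$ and $Q$, let $\sigma=(\zeta/4)^w$, $\Delta=\lceil2r/(w\sigma)\rceil$ and $L=\lceil e^{I^*wB}\rceil$. Since $w\le1/\sigma$,
$$2\le w\Delta/r\le3/\sigma\le e^{Aw}.\tag{3}$$

From now on $k$ and $n/k$ are large in terms of these constants. Let $N=\lfloor(1-6\varepsilon)k\Lambda/(\kappa B)\rfloor$ and $M=NB$. Then
$$(1-7\varepsilon)k\Lambda\le\kappa M\le(1-6\varepsilon)k\Lambda.\tag{4}$$

**Input.** The adversary receives $b$ formulas with the same tuples, and we speak of clause $j$ for all of them together. If clause $j$ contains site $v$, the formulas give $b$ bits for $v$. We read these bits as symbols $\ell_{j,v}(i,m)\in\mathbb Z_r$, for $i\in[B]$ and $m\in[T]$. The adversary runs $M$ *stages*, indexed by $(v,i)\in[N]\times[B]$.

**Attributes.** Clause $j$ has attributes $(j,z)$ for $z\in[L]$, each of weight $r/(w\Delta L)$. Each stage has $t$ further attributes, called *helpers*, each of weight $\eta$. The total weight is
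$$W=Nr/w+t\eta M\le(t+1)\eta M\le\varepsilon^2k\Lambda.$$
The *cost* of a set of attributes is the sum of $\ln(1/\text{weight})$ over its members.

**The variables of the learner.** Split the attributes into $g=\lceil\varepsilon k\rceil$ *parts* as follows. Deal the clauses to the parts cyclically in a uniformly random order, each with all its attributes. Two given clauses then share a part with probability at most $1/g$. Deal the helpers cyclically, stage by stage, so that the $t$ helpers of a stage lie in different parts. Each part has weight at most $W/g+2\le\varepsilon\Lambda+2$.

Let $\mathcal F$ be the family of sets that lie inside one part and cost at most $(1-2\varepsilon)\Lambda$. As in (1), the sum of $e^{-\text{cost}}$ over the subsets of a part is at most $e^{\varepsilon\Lambda+2}$. Therefore
$$|\mathcal F|\le g\,e^{(1-2\varepsilon)\Lambda}e^{\varepsilon\Lambda+2}\le ke^\Lambda=n.$$
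The family is closed under subsets, so it can be listed in $\mathrm{poly}(n)$ time. The learner gets one variable for each member of $\mathcal F$, equal to the OR of its attributes. Its remaining variables are always $0$.

The adversary is given in Figure 1. If the learner exceeds its time limit, which may happen on a sequence that has no target, we stop it and take its predictions to be $0$.

> **Adversary**
>
> 1. For every clause $j$ choose a *secret* $z_j\in[L]$. For every site $v$ of $j$ choose a *color* $c_{j,v}\in\mathbb Z_r$. All choices are uniform and independent.
> 2. For every stage $(v,i)$, and for $m=1,\dots,T$, perform a trial:
>    - Choose a uniform label $y\in\{0,1\}$.
>    - For every clause $j$ that contains $v$, set each $(j,z)$ with $z\ne z_j$ to $1$ independently with probability $p$. Set $(j,z_j)$ to $1$ if and only if $\big((c_{j,v}-\ell_{j,v}(i,m))\bmod r\big)<t-1+y$.
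>    - Set the helpers of this stage to $1$ and all other attributes to $0$.
>    - If the learner is randomized, present the example and then the label $y$.
>    - If it is deterministic, compute its prediction on a copy of its state. If the prediction differs from $y$, present the example and the label, and end the stage.
> 3. Accept with probability (number of mistakes)$/M$.

**Figure 1.** The adversary.

### 5.3 Random Formulas

**Lemma 3.** *If all $b$ formulas are random, the adversary accepts with probability at least $\mu-2\eta$.*

*Proof.* Fix the tuples, the colors and the parts. The symbols $\ell_{j,v}(i,m)$ are independent and uniform, and each is used in at most one trial. So, given $y$, the attribute $(j,z_j)$ is a fresh Bernoulli$(q_y)$ variable in every trial at a site of $j$.

To *blank* clause $j$ means to generate $(j,z_j)$ like the other attributes of $j$, in all stages. Fix $j$, and fix which of the other clauses are blank. The $h=wB$ stages at the sites of $j$ form an experiment in the sense of Section 5.1:

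- The vector $x$ consists of the $L$ attributes of $j$.
- The auxiliary string holds the random choices of the trial for the other clauses.
- The seed holds the other secrets, the coins of the learner and all random choices of the other stages.
- A trial is accepted if it would be presented to the learner.

The state of the learner before a stage is a function of the seed and the earlier records. The whole presented sequence, with the predictions, is a function of the outcome. By Lemma 2, blanking $j$ changes its law by at most $e^{-cwB}$ in total variation.

Now fix a stage $(v,i)$ and blank, one after another, the $d_v$ clauses that contain $v$. This changes the law by at most $d_ve^{-cwB}$. Afterwards, in each trial of the stage, the label is independent of the example and of the state of the learner. So the stage produces a mistake with probability $1-2^{-T}\ge1-\eta$ in the deterministic case and $\frac12$ in the randomized case.

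The average of $d_v$ over the sites is $w\Delta$. By (3) and the choice of $B$,
$$w\Delta\,e^{-cwB}\le r\,e^{-w(cB-A)}\le\eta.\tag{5}$$
Averaging over the stages gives the result. $\square$

### 5.4 Planted Formulas

**Lemma 4.** *Suppose the $b$ formulas are $Q$-planted, with independent assignments and noise. With probability at least $1-2\eta$, the presented sequence is consistent with a target of at most $k$ variables.*

*Proof.* Read the $b$ planted bits of site $v$ as symbols $u_v(i,m)\in\mathbb Z_r$. Call a clause *exact* if all its $b$ noise vectors are zero. This has probability $Q(0^w)^b\ge2^{-w}$, independently of the tuples, the colors and the assignments. An exact clause $j$ has $\ell_{j,v}=u_v$ at all its sites.

*Selecting clauses.* A *slot* is a pair in $[N]\times\mathbb Z_r$. The slots of clause $j$ are the $w$ pairs $(v,c_{j,v})$. Go over the clauses in order. Select a clause if it is exact and all its slots are free, and let it occupy them. Stop when $\lfloor(1-\zeta)Nr/w\rfloor$ clauses have been selected.

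Until then at least $\zeta Nr$ slots are free. So, given the past, the next clause is selected with probability at least $2^{-w}(\zeta-w/N)^w\ge\sigma$. Since $\sigma\Delta N\ge2Nr/w$, the Chernoff bound shows that the selection is completed except with probability $e^{-Nr/(4w)}\le\eta$. Condition on a completed selection. At most $\zeta Nr+w\le2\zeta Nr$ slots remain free. The assignments and the parts are independent of the selection.

*Bad stages.* The *window* of trial $(v,i,m)$ consists of the slots $(v,u_v(i,m)+a)$ for $a=0,\dots,t-1$. The secret attribute of a selected clause is on in this trial if and only if the clause occupies one of the first $t-1+y$ slots of the window.

Call a stage *bad* if one of its $T$ windows contains a free slot, or two slots whose clauses lie in the same part. The expected fraction of bad stages is at most $T(2t\zeta+t^2/g)\le\eta^2$, since $g$ is large. By Markov's inequality, with probability at least $1-\eta$ there are at most $\eta M$ bad stages. Assume that this holds.

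*The target.* Let $S'$ consist of the secret attributes of the selected clauses, and the helpers of all bad stages in which a positive example was presented. In a presented negative example, at most $t-1$ members of $S'$ are on. In a presented positive example, $t$ members from different parts are on. These are the helpers if the stage is bad, and the secrets in the window otherwise.

By (3), a secret attribute costs at most $Aw+I^*wB+1$. Hence, by the choices of $B$ and $\eta$ and by (4),
$$\begin{aligned}\mathrm{cost}(S')&\le Nr(A+1)+(\kappa+\eta)M+t\eta M\ln(1/\eta)\\&\le(1+\varepsilon)\kappa M\le(1-5\varepsilon)k\Lambda.\end{aligned}$$

Inside each part, cut $S'$ greedily into disjoint nonempty members of $\mathcal F$. A single attribute has constant cost, which is at most $\varepsilon\Lambda$. So all pieces, except one in each part, cost at least $(1-3\varepsilon)\Lambda$. The number of pieces is therefore at most
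$$g+\frac{1-5\varepsilon}{1-3\varepsilon}\,k\le2\varepsilon k+(1-2\varepsilon)k=k.$$
Let $S$ be the set of variables that correspond to the pieces. At most $t-1$ of them are on in a negative example, and at least $t$ in a positive one. $\square$

### 5.5 Proof of Theorem 3

Suppose all $b$ formulas are planted. On the event of Lemma 4 the mistake bound applies. In the randomized case this uses the fact that the sequence does not depend on the coins of the learner. By (4), the adversary accepts with probability at most
$$\mu\,\frac{1-14\varepsilon}{1-7\varepsilon}+2\eta\le\mu(1-7\varepsilon)+2\eta.$$
By Lemma 3, it therefore distinguishes $b$ random formulas from $b$ planted ones with advantage at least $7\mu\varepsilon-4\eta\ge\varepsilon$.

Now suppose we are given a single formula. Choose $a\in[b]$ uniformly and put the formula in position $a$. On its tuples, generate independent planted formulas for the positions before $a$ and random formulas for the positions after $a$. Then run the adversary. The differences between consecutive hybrids telescope, so the advantage is at least $\varepsilon/b$. There are $O(N)$ attributes and at most $TM=O(N)$ trials, which gives the running time. $\square$

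### 5.6 Random Examples

Consider an algorithm that receives independent labelled examples from an arbitrary distribution, and must predict the label of a fresh example with error probability at most $\frac15$. Running an on-line learner on a random prefix of the sample shows that $O(H)$ examples suffice without a time limit, and $O(tH)$ suffice in polynomial time. The factor $t$ is again necessary.

**Theorem 5.** *Theorems 3 and 4 remain true if the $\varepsilon$-better learner is replaced by such an algorithm that uses at most $\frac12tk\Lambda$ examples. The test runs the algorithm once.*

*Proof.* Generate the $M$ labelled examples of the adversary for randomized learners, with $\varepsilon=\frac1{14}$. By (2) and (4), $M\ge\beta_tk\Lambda\ge tk\Lambda$. Run the algorithm on the uniform distribution over these examples, and accept if its prediction is wrong. By Lemma 4, planted formulas are accepted with probability at most $\frac15+2\eta$.

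For random formulas, with probability at least $\frac12$ the test stage is not among the training stages. In that case, blanking the clauses at its site makes its label independent of everything the algorithm sees. By (5), the acceptance probability is at least $\frac14-\eta$. Since $\eta<\frac1{100}$, the advantage is at least $\frac1{50}$. The hybrid argument of Section 5.5 completes the proof. $\square$

## 6 Open Problems

We end with some questions that our work leaves open.

1. Can the AND hypothesis be replaced by Feige's certification hypothesis, by the hardness of learning parity with noise, or by the existence of one-way functions?

2. Theorem 2 improves the constant linearly in $\gamma$ with time $e^{\gamma H}$. Theorem 4 shows only that the improvement must vanish with $\gamma$. Find the exact trade-off.

3. Our reduction treats $t$ as a constant. Show that efficient learners need $\Omega(tk\ln(n/k))$ mistakes also when $t$ grows with $k$, for example for the majority of $k$ variables when $k^2\ln n$ is much smaller than $n$.

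## References

[ABX08] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.

[AW98] P. Auer, M. K. Warmuth. Tracking the best disjunction. Machine Learning 32, 1998.

[B97] A. Blum. Empirical support for Winnow and weighted-majority algorithms: results on a calendar scheduling domain. Machine Learning 26, 1997.

[BDKS17] N. H. Bshouty, N. Diab, S. R. Kawar, R. J. Shahla. Non-adaptive randomized algorithm for group testing. ALT 2017.

[BDT24] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT 2024.

[BKS13] B. Barak, G. Kindler, D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS 2013.

[CFH97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, M. K. Warmuth. How to use expert advice. J. ACM 44, 1997.

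[CGH22] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, I. Zadik. Statistical and computational phase transitions in group testing. COLT 2022.

[DKR97] I. Dagan, Y. Karov, D. Roth. Mistake-driven learning in text categorization. EMNLP 1997.

[DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.

[DLS14] A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC 2014.

[F98] U. Feige. A threshold of ln n for approximating set cover. J. ACM 45, 1998.

[F02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

[FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.

[GR99] A. R. Golding, D. Roth. A Winnow-based approach to context-sensitive spelling correction. Machine Learning 34, 1999.

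[H06] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory 52, 2006.

[HPW02] D. P. Helmbold, S. Panizza, M. K. Warmuth. Direct and indirect algorithms for on-line learning of disjunctions. Theor. Comput. Sci. 284, 2002.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT 2024.

[KMOW17] P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

[KWA97] J. Kivinen, M. K. Warmuth, P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. Artificial Intelligence 97, 1997.

[L88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.

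[S83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.

[S00] R. A. Servedio. Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci. 60, 2000.

[W75] A. D. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory 21, 1975.

[W26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## Appendix

**Proof of Lemma 2.** All expectations are under $P_0$. The likelihood ratio of $P_z$ to $P_0$ for one trial is
$$\varphi_z=\begin{cases}q_y/p&\text{if }x_z=1,\\(1-q_y)/(1-p)&\text{if }x_z=0.\end{cases}$$
We have $0\le\varphi_z\le3$. Given $y$, the variables $\varphi_1,\dots,\varphi_L$ are independent with mean $1$.

For $0<\theta\le1$ let $\psi_y=\mathbf E[\varphi_z^{1+\theta}\mid y]\ge1$. Let $\psi=\max(\psi_0,\psi_1)$, or $\psi=(\psi_0+\psi_1)/2$ in the case where every trial is accepted. In both cases $(\ln\psi)/\theta\to I$ as $\theta\to0$. Put $I'=(I+I^*)/2$, and fix $\theta,\xi\in(0,1]$ such that
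$$\ln\psi+4\xi T\le\theta I'.$$

*One stage.* Condition on the seed and the earlier records. Let $R_z$ be the likelihood ratio of $P_z$ to $P_0$ for the record of the current stage. We claim the following.

**(a)** For every $a\in\mathbb R^L$ we have $\mathbf E\,|\sum_za_z(R_z-1)|\le3^{T/2}\|a\|_2$.

**(b)** There is a set $X$ of at most $83/\xi^2$ indices, determined by the past, such that $\mathbf E R_z^{1+\theta}\le e^{\theta I'}$ for all $z\notin X$.

For (a), let $\Pi_z$ be the product of $\varphi_z$ over all $T$ trials. Then $R_z$ is the conditional expectation of $\Pi_z$ given the record. The variables $\Pi_z-1$ are orthogonal and have second moments at most $3^T$. So (a) follows from Jensen's inequality.

For (b), if every trial is accepted then $\mathbf E R_z^{1+\theta}\le\psi$, and we take $X=\emptyset$. In general, let $\mathcal A$ be the event that a trial is accepted. Let $\rho$ and $\rho_z$ be the probabilities of rejection under $P_0$ and $P_z$. Define
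$$e_z=\mathbf E\big[1_{\mathcal A}(\varphi_z^{1+\theta}-\psi_y)\big],\qquad f_z=\frac{|\rho_z-\rho|}{\sqrt\rho},\qquad g_z=\rho\Big(\frac{\rho_z}{\rho}\Big)^{1+\theta}.$$
If $\rho=0$ then $\rho_z=0$, and we put $f_z=g_z=0$.

The variables $\varphi_z^{1+\theta}-\psi_y$ are orthogonal with second moments at most $81$. The variables $\varphi_z-1$ are orthogonal with second moments at most $2$, and $\rho_z-\rho=\mathbf E[(1-1_{\mathcal A})(\varphi_z-1)]$. Bessel's inequality gives $\sum_ze_z^2\le81$ and $\sum_zf_z^2\le2$. So the set
$$X=\{z:\ |e_z|>\xi\ \text{ or }\ f_z>\xi\}$$
has at most $83/\xi^2$ members. For $z\notin X$,
$$\mathbf E[1_{\mathcal A}\varphi_z^{1+\theta}]\le(1-\rho)\psi+\xi,\qquad g_z\le(\sqrt\rho+f_z)^2\le\rho+3\xi.$$

If the first accepted trial has index $m$, then $R_z=(\rho_z/\rho)^{m-1}\varphi_z$. If there is none, then $R_z=(\rho_z/\rho)^T$. Hence $\mathbf E R_z^{1+\theta}=F_T$, where
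$$F_0=1,\qquad F_m=\mathbf E[1_{\mathcal A}\varphi_z^{1+\theta}]+g_zF_{m-1}.$$
Since $\psi\ge1$, induction gives $F_m\le\psi(1+4\xi)^m$. Thus $F_T\le e^{\theta I'}$, which proves (b).

*All stages.* Write $R_z^{(s)}$ and $X_s$ for the objects of stage $s$. Define
$$V_z^{(0)}=1,\qquad V_z^{(s)}=V_z^{(s-1)}R_z^{(s)}\,1[z\notin X_s],\qquad Z_s=\frac1L\sum_zV_z^{(s)}.$$
By (b), $\mathbf E(V_z^{(s)})^{1+\theta}\le e^{\theta I'h}$ for all $s\le h$. Using $\|\cdot\|_2\le\|\cdot\|_{1+\theta}$, Jensen's inequality and $\ln L\ge I^*h$, we get
$$\frac1L\,\mathbf E\|V^{(s)}\|_2\le\frac1L\big(Le^{\theta I'h}\big)^{1/(1+\theta)}\le e^{-2ch},\qquad\text{where }c=\frac{\theta(I^*-I')}{2(1+\theta)}.$$

The increments of $Z$ are
$$Z_s-Z_{s-1}=\frac1L\sum_{z\notin X_s}V_z^{(s-1)}(R_z^{(s)}-1)-\frac1L\sum_{z\in X_s}V_z^{(s-1)}.$$
We bound the first sum by (a) and the second by the Cauchy–Schwarz inequality. Summing over $s$ gives
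$$\mathbf E|Z_h-1|\le h\big(3^{T/2}+\sqrt{83}/\xi\big)e^{-2ch},$$
which is at most $e^{-ch}$ for $h\ge h_0$.

Finally, the likelihood ratio of the outcome under $\frac1L\sum_zP_z$ is $Z^*=\frac1L\sum_z\prod_sR_z^{(s)}\ge Z_h$. The total variation distance is therefore
$$\mathbf E(1-Z^*)_+\le\mathbf E|1-Z_h|\le e^{-ch}.\qquad\square$$
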